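\documentclass[12pt]{article}

\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\newcommand{\bp}{\noindent\underline{\bf Proof}:\ }
\newcommand{\ep}{{\hfill $\Box$}\par\medskip}
\newtheorem{lemma}{LEMMA}[section]
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{corollary}{COROLLARY}[section]
\newtheorem{definition}{DEFINITION}[section]
\newtheorem{problem}{PROBLEM}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\wdeg}{\operatorname{wdeg}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\bz}{{\mathbf z}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\bw}{{\mathbf w}}
\newcommand{\bo}{{\mathbf o}}
\newcommand{\bg}{{\mathbf g}}
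\newcommand{\bq}{{\mathbf q}}
\newcommand{\be}{{\mathbf e}}
\newcommand{\bbf}{{\mathbf f}}
\newcommand{\bC}{{\mathbf C}}
\newcommand{\bF}{{\mathbf F}}
\newcommand{\bG}{{\mathbf G}}
\newcommand{\bH}{{\mathbf H}}
\newcommand{\bzero}{{\mathbf 0}}

\begin{document}

\title{The complexity of tensor complementarity problems with strong strictly semi-positive tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tensor complementarity problem with a strong strictly semi-positive tensor has a unique solution, which can be reached along a smooth continuation trajectory without turning points. We prove that for every fixed order $m\geq 4$, approximating this solution is complete for the class PromiseUEOPL. The input tensor is an explicit list of rational entries, with no circuit or oracle. The problem stays hard when all entries are close to $1$, the Jacobian matrix is totally positive at every nonzero point of the orthant, and the solution is positive. Consequently, under cryptographic assumptions, neither continuation nor any other method solves these problems in polynomial time.
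\end{abstract}

\newpage

\section{Introduction}
\label{intro}

We write $\bR^n_+$ and $\bR^n_{++}$ for the nonnegative and the positive orthant, $\be$ for the vector of all ones, and $\|\cdot\|$ for the maximum norm. The Jacobian matrix of a mapping $\bbf$ is $D\bbf$. A real tensor $\cA\in\bR^{[m,n]}$ of order $m\geq2$ and dimension $n$ defines a homogeneous mapping by
$$
(\cA\bx^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n A_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.
$$
Given $\bq\in\bR^n$, the tensor complementarity problem TCP($\cA,\bq$) asks for $\bx$ with
\begin{equation}
\label{tcp}
\bx\geq\bzero,\qquad \cA\bx^{m-1}+\bq\geq\bzero,\qquad \bx^T(\cA\bx^{m-1}+\bq)=0 .
\end{equation}
We call $\bx\geq \bzero$ an {\em $\eps$-solution} if $\|\min(\bx,\cA\bx^{m-1}+\bq)\|\leq\eps$, where the minimum is taken componentwise.

Much of the theory of (\ref{tcp}), surveyed in \cite{HQ19}, looks for tensors that can take the place of the $P$ matrices of linear complementarity \cite{CPS09}. Recall that a $P$ matrix has positive principal minors and that a $P_0$ matrix has nonnegative ones. The class studied here is due to Liu, Li, and Vong.

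\begin{definition}[\cite{MR73,LLV18}]
{\rm
(a) A mapping $\bbf$ is a $P$ function on a set if any two distinct points $\bx,\by$ of the set satisfy $(x_i-y_i)(f_i(\bx)-f_i(\by))>0$ for some $i$. \\
(b) A tensor $\cA$ is strong strictly semi-positive if $\cA\bx^{m-1}$ is a $P$ function on $\bR^n_+$.
}
\end{definition}

For such a tensor, the quantity
$$
\beta(\cA)=\min_{\bx\geq\bzero,\ \|\bx\|=1}\ \max_i\ x_i(\cA\bx^{m-1})_i
$$
of Song and Yu \cite{SY16} is positive. The next theorem collects the known facts about $P$ functions that we need. Part (a) extends a result of Bai, Huang, and Wang \cite{BHW16}.

\begin{theorem}[\cite{LLV18,GN65,MR73}]
\label{known}
\ \\
(a) If $\cA$ is strong strictly semi-positive, then TCP($\cA,\bq$) has exactly one solution for each $\bq$. \\
(b) A $C^1$ mapping whose Jacobian is a $P$ matrix throughout a rectangle is a $P$ function on that rectangle. \\
(c) The Jacobian of a $C^1$ $P$ function on an open rectangle is everywhere a $P_0$ matrix.
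\end{theorem}

Numerical methods for (\ref{tcp}) include a smoothing algorithm \cite{HQ17} and a nonsmooth Newton method \cite{LLV18}. Han \cite{Han19} adapted the continuation method of Kojima, Megiddo, and Mizuno \cite{KMM93}. For strong strictly semi-positive tensors he showed that the trajectory is smooth and bounded, has no turning points, and converges to the solution. Each of his test problems was solved in five predictor steps. This raises the question whether the whole class can be solved efficiently.

For $m=2$ this is the long-standing question about $P$ matrix linear complementarity; see \cite{MVV26} for recent algorithms. Fearnley, Gordon, Mehta, and Savani \cite{FGMS20} placed that problem in PromiseUEOPL, the class of problems solved by following a single, possibly exponentially long, path along which a potential increases. They conjectured that it is hard, and they proved completeness for a discrete contraction problem whose input consists of Boolean circuits. Their construction has since been used to obtain conditional lower bounds for Tarski fixed points \cite{BFHS26}. Hardness results for explicit algebraic input are known for stationary points of polynomials \cite{BR21} and for bimatrix games with a unique equilibrium \cite{GGH26}. Those reductions do not provide the $P$ property, which is much stronger than uniqueness for one $\bq$. We know of no published hardness result that settles the question for any fixed order.

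We settle it for all orders $m\geq4$. Computing an $\eps$-solution for a strong strictly semi-positive tensor of order $m$ is PromiseUEOPL-complete (Theorem \ref{complete}). Thus every problem in that class can be written as a fourth-order TCP of exactly the kind covered by Han's convergence theorem. The hard instances have $\bq=-\be$, entries within $2^{-n}$ of $1$, and Jacobian matrices all of whose minors are positive (Theorem \ref{main}).

The main difficulty is that a tensor cannot contain a circuit. One would normally add a variable and an equation for each gate. But the $P$ property constrains every principal subsystem on the whole orthant, including the points where the gate variables have wrong values. We therefore work with a weaker property, positivity of the {\em leading} principal minors, which can be carried through polynomial approximation and degree reduction. At the end, two linear substitutions make all minors positive at once.

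Section \ref{upper} states the computational problems and uses a continuation method to prove membership in PromiseUEOPL. Section \ref{cubic} encodes an exponentially long computation in a cubic system. Section \ref{hard} converts this system into a tensor and proves the hardness results. Section \ref{remarks} discusses what remains open.

\section{A continuation method with a verifiable trajectory}
\label{upper}

The order $m$ is fixed throughout, and numbers are written in binary.

\begin{problem}[SSP-TCP$_m$]
{\rm
The input consists of the $n^m$ entries of a rational tensor $\cA\in\bR^{[m,n]}$, a rational vector $\bq$, and rational numbers $\beta,\eps\in(0,1]$. It is promised that $\cA$ is strong strictly semi-positive and that $\beta\leq\beta(\cA)$. Find a rational $\eps$-solution of TCP($\cA,\bq$).
}
\end{problem}

The number $\beta$ serves only to bound the size of the solution. It will be $1/2$ in our hard instances.

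\begin{problem}[Sink of verifiable line, SVL \cite{BPR15}]
{\rm
The input consists of an integer $T$, a bit string $\sigma_0$, and Boolean circuits $S$ and $V$. Put $\sigma_{i+1}=S(\sigma_i)$. It is promised that, for $0\leq i\leq T$, $V(\sigma,i)=1$ if and only if $\sigma=\sigma_i$. Find $\sigma_T$.
}
\end{problem}

A reduction maps valid instances to valid instances, and maps answers back, in polynomial time. PromiseUEOPL \cite{FGMS20} consists of the problems that reduce to the following one. Successor, predecessor, and potential circuits describe a directed graph on bit strings. Its non-isolated vertices are promised to form one path, which starts at a given vertex of potential $0$ and has strictly increasing integer potentials. The last vertex is to be found.

SVL lies in this class by the pebbling argument of \cite{BPR15,HY20,FGMS20}. It is also complete for the class. Indeed, let $\sigma_i$ consist of $i$ and the last vertex of potential at most $i$. This string can be recognized and advanced by looking at the vertex and its successor. So it suffices to compare SSP-TCP$_m$ with SVL.

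We call a quantity {\em moderate} if its absolute value is at most $2$ raised to a fixed polynomial in the size of the instance. The polynomial may depend on $m$. A bound of this kind can be written down in polynomial time.

Consider an instance of SSP-TCP$_m$. Let $\bbf(\bx)=\cA\bx^{m-1}+\bq$ and $\gamma=\eps^2/4$, and define $\Phi:\bR^n_{++}\to\bR^n$ by $\Phi_i(\bx)=f_i(\bx)-\gamma/x_i$. We follow the solutions of
\begin{equation}
\label{homotopy}
\Phi(\bx)=t\,\Phi(\be)
\end{equation}
from $t=1$ to $t=0$. This is a homotopy of the type considered in \cite{KMN91,KMM93}, with the complementarity products held at $\gamma$. Its Newton corrector is
$$
N_t(\bz)=\bz-D\Phi(\bz)^{-1}\big(\Phi(\bz)-t\Phi(\be)\big).
$$

\begin{lemma}
\label{path}
The mapping $\Phi$ is a diffeomorphism onto $\bR^n$. Let $\bx(t)$ solve (\ref{homotopy}). There is a moderate integer $K\geq1$ such that, for $t,t'\in[0,1]$: \\
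(a) $\|\bx(t)-\bx(t')\|\leq K|t-t'|$; \\
(b) if $\bz>\bzero$ and $\|\Phi(\bz)-t\Phi(\be)\|\leq1$, then $\|\bz-\bx(t)\|\leq K\|\Phi(\bz)-t\Phi(\be)\|$; \\
(c) if $\|\bz-\bx(t)\|\leq1/K$, then $\bz>\bzero$, $N_t(\bz)>\bzero$, and
$$
\|\Phi(N_t(\bz))-t\Phi(\be)\|\leq K\|\bz-\bx(t)\|^2,\qquad
\|\bbf(\bz)-\bbf(\bx(t))\|\leq K\|\bz-\bx(t)\|.
$$
\end{lemma}
\bp
The mapping $\Phi$ is a $P$ function, so it is injective. By Theorem \ref{known}(c), $D\Phi$ is a $P_0$ matrix plus $\diag(\gamma/x_i^2)$. Hence
\begin{equation}
\label{detPhi}
\det D\Phi(\bx)\geq\prod_i\gamma/x_i^2 .
\end{equation}
If $\|\Phi(\bx)\|\leq M$, then, as in the boundedness proof of \cite{Han19},
$$
\beta\|\bx\|^m\leq\max_i x_i(\cA\bx^{m-1})_i\leq\|\bx\|(M+\|\bq\|)+\gamma .
$$
Also $\gamma/x_i\leq M+\|\bbf(\bx)\|$. Thus $\Phi$ is proper. Its image is open and closed, so $\Phi$ is a diffeomorphism onto $\bR^n$.

Now take $M=\|\Phi(\be)\|+1$. The same estimates put the preimage of $[-M,M]^n$ inside $[1/K_0,K_0]^n$ with $K_0$ moderate. On $[1/(2K_0),2K_0]^n$ the first and second derivatives of $\bbf$ and $\Phi$ are moderate. So is $(D\Phi)^{-1}$, by (\ref{detPhi}) and Cramer's rule. Therefore $\Phi^{-1}$ has a moderate Lipschitz constant on $[-M,M]^n$, which gives (a) and (b). Part (c) follows from these bounds, Taylor's theorem, and the identity
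$$
N_t(\bz)-\bx(t)=D\Phi(\bz)^{-1}\big[\Phi(\bx(t))-\Phi(\bz)-D\Phi(\bz)(\bx(t)-\bz)\big].
$$
\ep

SVL allows only one valid string at each step, whereas $\bx(t)$ has many good approximations. We single out one of them by the familiar device of shifted grids.

\begin{theorem}
\label{member}
For every $m\geq2$, SSP-TCP$_m$ reduces to SVL.
\end{theorem}
\bp
Put
$$
d=\frac1{8(n+1)},\qquad h=\frac{\eps d}{4K^2},\qquad T=\lceil K/h\rceil,\qquad t_j=1-j/T .
$$
Call a rational point $\bz>\bzero$ {\em certified at $j$} if $\bz^+=N_{t_j}(\bz)$ is positive and $\|\Phi(\bz^+)-t_j\Phi(\be)\|\leq4Kh^2$. This can be tested in exact arithmetic. By Lemma \ref{path}, every rational point within $2h$ of $\bx(t_j)$ is certified at $j$, and every certified point satisfies
\begin{equation}
\label{cert}
\|\bz^+-\bx(t_j)\|\leq4K^2h^2\leq dh .
\end{equation}

Consider the grids $h(\bZ^n+\frac{k}{n+1}\be)$, $k=0,\ldots,n$. Call $\bz$ {\em good at $j$} if it lies in one of these grids, is certified at $j$, and satisfies $\|\bz^+-\bz\|\leq(\frac12-3d)h$.

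A good point exists. In each coordinate, the walls of the nearest-point cells of the $n+1$ grids are spaced $8dh$ apart. So, in each coordinate, at most one grid has a wall at distance less than $4dh$ from $\bx(t_j)$. Some grid therefore has a point within $(\frac12-4d)h$ of $\bx(t_j)$, and this point is good by (\ref{cert}).

If $\bz$ is good and $\by$ is certified at $j$, then (\ref{cert}) gives $\|\bz-\by^+\|\leq(\frac12-d)h$. Thus $\bz$ is the unique point of its grid nearest to $\by^+$. From any certified point we can therefore list all good points, by testing $n+1$ candidates.

Let $\bz_j$ be the lexicographically first point that is good at $j$. Let $\sigma_j$ encode $(j,\bz_j)$ in a fixed, polynomial number of bits. To verify a proposed $\sigma_j$, we test that its point is certified, list the good points, and compare. The point $\bz_j$ is within $h/2$ of $\bx(t_j)$, and hence within $2h$ of $\bx(t_{j+1})$. It is thus certified at $j+1$, which lets us compute $\sigma_{j+1}$. We obtain $\sigma_0$ from $\bx(1)=\be$.

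Finally, $x_i(0)f_i(\bx(0))=\eps^2/4$ with both factors positive, so $\bx(0)$ is an $(\eps/2)$-solution. By Lemma \ref{path}(c), $\bz_T$ is an $\eps$-solution.
\ep

\section{A cubic system that encodes a line}
\label{cubic}
\setcounter{equation}{0}

We now fix an instance of SVL. After appending to each vertex its index and making $S$ fix the last vertex, we may assume that $\sigma_0,\ldots,\sigma_T\in\{0,1\}^\nu$ are distinct and that $\sigma_i=\sigma_T$ for $i\geq T$. Let $r\geq1$ be least with $2^r\geq T$. We can then construct a circuit $V_0$ that recognizes the vertices of the line. For $1\leq k\leq r$ we can also construct a circuit $V_k$ that recognizes the pairs $(\sigma_i,\sigma_{i+2^{k-1}})$. All circuits use NAND gates, and their outputs are gates. Define
$$
J_k(\sigma_i)=\sigma_{i+2^{k-1}},\qquad J_k=\bzero\ \mbox{ at all other points of }\bR^\nu .
$$
The functions $J_k$ are used only in the analysis.

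Let $\ell\geq3$ be an integer. Let $\Theta:\bR\to[0,1]$ be a $C^1$ function that equals $0$ on $(-\infty,-1]$, equals $1$ on $[1,\infty)$, and satisfies $|\Theta'|\leq\ell$. Both will be chosen in Lemma \ref{poly}. For $a<b$ put $\Theta_{a,b}(x)=\Theta\big((2x-a-b)/(b-a)\big)$, and let
$$
\theta=\Theta_{0.4,\,0.6},\qquad \theta_1=\Theta_{0.1,\,0.4},\qquad
\pi(\bu)=\prod_{i=1}^\nu\big(1-\Theta_{0.1,\,0.3}(u_i)+\Theta_{0.7,\,0.9}(u_i)\big).
$$
We apply $\theta$ to vectors componentwise, and we set $\delta=0.1$. If $\bu$ is within $\delta$ of a Boolean vector, then $\theta(\bu)$ is that vector and $\pi(\bu)=1$. On a neighborhood of the support of $\pi$, the vector $\theta(\bu)$ is Boolean and locally constant.

We create a list of real variables. Each has a {\em target}, which is a function of the variables created before it. A {\em register} is a block of $\nu$ variables. To {\em install} a circuit means to create a variable for each gate, in topological order. A gate whose inputs are the variables $x,x'$ has target $1-\theta(x)\theta(x')$.

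First create a register $\bu^r$ with constant target $\sigma_0$. Then, for $k=r,r-1,\ldots,1$:
\begin{enumerate}
\item Create a register $\bw^k$ with target $\pi(\bu^k)J_k(\theta(\bu^k))$.
\item Install $V_0$ on $\bu^k$, with output $a_k$, and $V_k$ on $(\bu^k,\bw^k)$, with output $b_k$.
\item Create a variable $c_k$ with target $\pi(\bw^k)\theta(b_k)$.
\item Create a register $\bu^{k-1}$ with target $(1-\theta(c_k))\theta(\bu^k)+\theta(c_k)\theta(\bw^k)$.
\end{enumerate}
Finally, install $S$ on $\bu^0$, and call its output register $\bo$.

The register $\bw^k$ guesses the midpoint of a segment of the line. The later variables work on the second half of the segment if the guess is right, and on the first half if it is not. This is a continuous form of the recursion in \cite{FGMS20}, which is related to Bennett's pebbling strategy \cite{Ben89}.

Number the variables $v_1,\ldots,v_p$ in the {\em reverse} order of their creation. The number $p$ is polynomially bounded and does not depend on $\Theta$. The target $\tau_j$ of $v_j$ is a $C^1$ function of $v_{j+1},\ldots,v_p$ with values in $[0,1]$.

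Only the targets of the registers $\bw^k$ lack an explicit formula. We let $\psi_j=\tau_j$ for all other variables. For the variables in $\bw^k$, we let the $\psi_j$ be the components of
\begin{equation}
\label{proxy}
\pi(\bu^k)\,\theta(a_k)\,\big[\theta_1(c_k)\theta(\bw^k)+(1-\theta_1(c_k))\theta(\bo)\big].
\end{equation}
At a point $\bv\in\bR^p$, we call $v_j$ {\em accurate} if $|v_j-\tau_j(\bv)|\leq\delta$.

\begin{lemma}
\label{accurate}
The following hold at every $\bv\in\bR^p$. \\
(a) If $\|\bu^k-\sigma_i\|\leq\delta$ and all variables created after $\bu^k$ are accurate, then $\|\bo-\sigma_{i+2^k}\|\leq\delta$. \\
(b) If $v_1,\ldots,v_{j-1}$ are accurate, then $\psi_j(\bv)=\tau_j(\bv)$.
\end{lemma}
\bp
Suppose that $\theta$ takes Boolean values on the inputs of an installed circuit and that the gate variables are accurate. Then, by induction over the gates, each gate variable is within $\delta$ of its correct Boolean value.

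(a) This observation proves the case $k=0$. For $k\geq1$, the target of $\bw^k$ is $\sigma_{i+2^{k-1}}$. Hence $\theta(b_k)=1$, the target of $c_k$ is $1$, and the target of $\bu^{k-1}$ is $\sigma_{i+2^{k-1}}$. The claim follows by induction on $k$.

(b) We may assume that $v_j$ belongs to $\bw^k$. All variables created after this register are accurate. If $\pi(\bu^k)=0$, both sides vanish. Otherwise $\theta(\bu^k)$ is Boolean. If it is not on the line, then $\theta(a_k)=0$ and both sides vanish again.

Suppose then that $\theta(\bu^k)=\sigma_i$, so that $\theta(a_k)=1$. If $\theta_1(c_k)>0$, then $c_k>\delta$, and the target of $c_k$ is positive. Thus $\theta(\bw^k)$ is Boolean and $V_k$ accepts, which means that $\theta(\bw^k)=\sigma_{i+2^{k-1}}$. If $\theta_1(c_k)<1$, then $\theta(c_k)=0$. Thus $\|\bu^{k-1}-\sigma_i\|\leq\delta$, and (a) gives $\theta(\bo)=\sigma_{i+2^{k-1}}$. In all cases the bracket in (\ref{proxy}) equals $J_k(\sigma_i)$.
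\ep

The triangular system $\bv=\tau(\bv)$ has a unique solution $\bv^*$. It is Boolean, and its output register is $\sigma_T$ by Lemma \ref{accurate}(a).

We next switch off $\psi_j$ wherever it might differ from $\tau_j$. For $0<a<b$, the function $B_{a,b}=\Theta_{-b,-a}-\Theta_{a,b}$ takes values in $[0,1]$, equals $1$ on $[-a,a]$, and vanishes outside $(-b,b)$. For $1\leq j\leq p+1$ set
$$
\delta_j=\delta\,\frac{p+2-j}{p+1},\qquad R_j=4\ell(p+2-j).
$$
Both sequences decrease, and $\delta_1=\delta$. For $1\leq j\leq p$ define
$$
\phi_j(\bz)=\prod_{i<j}B_{\delta_{j+1},\delta_j}(z_i),\qquad
\zeta_j(\bv)=\prod_{i\geq j}B_{R_{j+1},R_j}(v_i),
$$
and
\begin{equation}
\label{Psi}
\Psi_j(\bv)=\zeta_j(\bv)\,\psi_j(\bv)\,\phi_j(\bv-\psi(\bv)),\qquad \bG(\bv)=\bv-\Psi(\bv).
\end{equation}
Note that $0\leq\Psi_j\leq1$ and $|\partial\zeta_j/\partial v_j|\leq1/2$.

\begin{lemma}
\label{smooth}
(a) $\Psi(\bv)=\bzero$ if $\|\bv\|\geq R_1$, and $\Psi(\bv)=\bv^*$ if $\|\bv-\bv^*\|\leq\delta_{p+1}$. \\
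(b) At every $\bv\in\bR^p$, all leading principal minors of $D\bG(\bv)$ are at least $2^{-p}$.
\end{lemma}
\bp
Write $\bz=\bv-\tau(\bv)$. If $\phi_j(\bz)\neq0$, then Lemma \ref{accurate}(b) gives $\psi_i=\tau_i$ for all $i\leq j$. If $\phi_j(\bv-\psi(\bv))\neq0$, the same conclusion follows from that lemma by induction on $i$. Hence in all cases
\begin{equation}
\label{Psi2}
\Psi_j=\zeta_j\,\tau_j\,\phi_j(\bz).
\end{equation}
If this is nonzero, then $|v_i|<R_j$ for $i\geq j$ and $|v_i|\leq2$ for $i<j$, so $\|\bv\|<R_1$. If $\|\bv-\bv^*\|\leq\delta_{p+1}$, then $\tau(\bv)=\bv^*$, because the targets depend on $\bv$ only through $\theta$ and $\pi$. All cutoff factors in (\ref{Psi2}) then equal $1$. This proves (a).

For (b), we claim that
\begin{equation}
\label{Psi3}
\Psi_j(\bv)=\zeta_j(\bv)\,\tau_j(\bv)\,\phi_j(\bG(\bv)).
\end{equation}
By (\ref{Psi2}) we may assume that $\zeta_j(\bv)\neq0$ and that at least one of $\phi_j(\bz)$ and $\phi_j(\bG(\bv))$ is nonzero. Then $|v_i|\leq2$ for $i<j$. So $\|\bv\|\leq R_j$, and $\zeta_i(\bv)=1$ for all $i<j$. We show by induction that $G_i=z_i$ for $i<j$. If this holds for the indices below $i$, then the common values lie in $[-\delta_j,\delta_j]\subset[-\delta_{i+1},\delta_{i+1}]$. Thus $\phi_i(\bz)=1$, and (\ref{Psi2}) gives $G_i=v_i-\tau_i=z_i$. It follows that $\phi_j(\bz)=\phi_j(\bG(\bv))$, which proves (\ref{Psi3}).

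Differentiating (\ref{Psi3}) gives
$$
(I+M_1)\,D\bG=I-M_2 ,
$$
where row $j$ of $M_1$ is $\zeta_j\tau_j\,(\nabla\phi_j)(\bG)$ and row $j$ of $M_2$ is $\phi_j(\bG)\,\nabla(\zeta_j\tau_j)$. The matrix $M_1$ is strictly lower triangular. The matrix $M_2$ is upper triangular, with diagonal entries in $[-\frac12,\frac12]$. So $D\bG$ has the same leading principal minors as $I-M_2$, and (b) follows.
\ep

We now pass to polynomials. Section \ref{hard} needs control on an exponentially large box, while an approximation of polynomial degree is good only on a ball of polynomial radius. Since $\Psi$ has compact support, a radial term can take over outside that ball.

A {\em formula} is a binary tree of additions and multiplications whose leaves are variables or rational constants. A formula that can be written down in polynomial time has polynomially bounded degree. The sum of the absolute values of its coefficients, which we call its {\em coefficient sum}, is moderate.

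\begin{lemma}
\label{poly}
One can construct in polynomial time formulas of logarithmic depth for a polynomial mapping $\tilde\bG:\bR^p\to\bR^p$ with the following properties, where $K$ is moderate. \\
(a) $\tilde\bG$ has a zero within $\delta$ of $\bv^*$. \\
(b) At every $\bv\in\bR^p$ we have $D\tilde\bG(\bv)=LU$, where $L$ is lower triangular with $L_{ii}\geq1/K$, and $U$ is unit upper triangular with $|U_{ij}|\leq K$.
\end{lemma}
\bp
Take $\ell=c_0p^2$, where $c_0$ is a sufficiently large absolute integer constant, and put $R=pR_1$. On the ball $\|\bv\|_2\leq4R$, all arguments of $\Theta$ in (\ref{Psi}) are bounded by a polynomial in $p\ell$, whichever $\Theta$ is used. Let $B\geq2$ be a polynomially bounded integer that exceeds this bound by at least $1$. We use the Landau kernel
$$
g(x)=(1-x^2/B^2)^{\ell B^2},\qquad Z=\int_{-1}^1(g(t)-g(1))\,dt ,
$$
and set
$$
\Theta(x)=\frac1Z\int_{-1}^x(g(t)-g(1))\,dt\quad(|x|\leq1),\qquad
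\tilde\Theta(x)=\frac1Z\int_{-1}^xg(t)\,dt\quad(x\in\bR).
$$
We have $g(1)\leq\exp(-\ell)$ and $g(x)\geq1-\ell x^2$ on $[-1,1]$. So $g-g(1)\geq1/2$ on $[-1/\ell,1/\ell]$, and $Z\geq1/\ell$. It follows that $\Theta$, extended by $0$ and $1$, has the properties assumed above, and that $\Theta'$ has Lipschitz constant $2\ell^2$. The polynomial $\tilde\Theta$ has rational coefficients and can be computed in polynomial time. On $[-B,B]$,
\begin{equation}
\label{approx}
|\tilde\Theta'-\Theta'|\leq\ell\exp(-\ell),\qquad|\tilde\Theta-\Theta|\leq2B\ell\exp(-\ell).
\end{equation}

Let $\tilde\Psi$ be obtained from (\ref{Psi}) by replacing every $\Theta$ with $\tilde\Theta$. The expression (\ref{Psi}) has a bounded number of layers. Each layer applies affine functions with polynomially bounded coefficients, or products of $O(p)$ factors lying in $[0,1]$, or $\Theta$. On the ball $\|\bv\|_2\leq4R$, a layer multiplies exponentially small errors in values and gradients by at most a polynomial in $p\ell$. A layer applying $\Theta$ also contributes the errors (\ref{approx}), since its perturbed arguments stay in $[-B,B]$. Hence, for an absolute constant $c$, on this ball the entries of $D\Psi$ are at most $(p\ell)^c$ in absolute value, and entrywise
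\begin{equation}
\label{approx2}
|\tilde\Psi-\Psi|,\ |D\tilde\Psi-D\Psi|\ \leq\ (p\ell)^c\exp(-\ell).
\end{equation}

Let $d$ be a polynomial bound on the degrees of the $\tilde\Psi_j$, and let $K_0$ be a moderate bound on their coefficient sums. Choose a polynomially bounded integer $d'\geq\ell$ with $2^{2d'-d}\geq2pdK_0(2R)^d$. Define
$$
\rho(\bv)=\left(\frac{\|\bv\|_2^2}{4R^2}\right)^{d'},\qquad
\tilde\bG(\bv)=(1+\rho(\bv))\,\bv-\tilde\Psi(\bv).
$$
Writing sums, products, and powers as balanced trees gives formulas of logarithmic depth. For $\bv\neq\bzero$ the Jacobian of $\rho(\bv)\bv$ is $\rho\,(I+2d'\bv\bv^T/\|\bv\|_2^2)$. For $\|\bv\|_2\leq R$ we have $(1+2d')\rho\leq(1+2d')4^{-d'}\leq\exp(-\ell)$.

By Lemma \ref{smooth}(a) and (\ref{approx2}), the mapping $\bv\mapsto\bv-\tilde\bG(\bv)$ sends the cube $\|\bv-\bv^*\|\leq\delta_{p+1}$ into itself. Brouwer's theorem gives (a).

For (b), let $M=D\tilde\bG/(1+\rho)$. We show that the entries of $M$ are polynomially bounded and that its leading principal minors are at least $2^{-p-1}$.

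If $\|\bv\|_2\leq R$, then by (\ref{approx2}) the minors of $M$ and $D\bG$ differ by at most $(p\ell)^{O(p)}\exp(-\ell)$. This is less than $2^{-p-1}$ when $c_0$ is large, so Lemma \ref{smooth}(b) applies.

If $\|\bv\|_2\geq R$, then the entries of $D\tilde\Psi/(1+\rho)$ are at most $1/(2p)$ in absolute value. Up to radius $4R$ this follows from (\ref{approx2}), since $D\Psi=0$ there. Beyond radius $4R$ it follows from $dK_0\|\bv\|_2^d\leq\rho/(2p)$, which holds by the choice of $d'$. Thus $M$ is the sum of $I$, a positive semidefinite matrix of norm at most $2d'$, and a matrix of spectral norm at most $1/2$. Every eigenvalue of a principal submatrix then has real part at least $1/2$, so the principal minors are at least $2^{-p}$.

In the factorization $M=LU$, the numbers $L_{ii}$ and $U_{ij}$ are minors of $M$ divided by leading principal minors. This gives the required bounds for $M$. Multiplying $L$ by $1+\rho\geq1$ gives (b).
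\ep

To lower the degree, we use the elementary step of Bass, Connell, and Wright \cite{BCW82} from the study of the Jacobian conjecture. We need it to run in polynomial time on formulas, and we need to control the growth of the upper triangular factor.

\begin{lemma}
\label{reduce}
One can compute in polynomial time a rational polynomial mapping $\bC:\bR^N\to\bR^N$ of degree at most $3$ and polynomially bounded positive integers $\omega_1,\ldots,\omega_N$ with the following properties, where $K$ is moderate. \\
(a) $\bC$ has a zero $\bz^*$ with $\|\bz^*\|\leq K$ whose last $p$ coordinates are within $\delta$ of $\bv^*$. \\
(b) At every $\bz\in\bR^N$ we have $D\bC(\bz)=LU$, where $L$ is lower triangular with $L_{ii}\geq1/K$, and $U$ is unit upper triangular. If $\Lambda\geq1$ and $|z_i|\leq\Lambda^{\omega_i}$ for all $i$, then
\begin{equation}
\label{weights}
|U_{ij}|\leq K\Lambda^{\omega_i-\omega_j-1}\qquad(i<j).
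\end{equation}
\end{lemma}
\bp
We start with $\tilde\bG$ and repeat the following {\em step}. Suppose that a component contains a term $\pm ab$, where $a$ and $b$ are polynomials. Put two new variables $y,y'$ in front of the old variables, and put the new components $y-a$ and $y'-b$ in front of the old components. Subtract $\pm(y-a)(y'-b)$ from the given component. This replaces $ab$ by $yb+y'a-yy'$.

A zero of the old mapping extends to a zero of the new one by setting $y=a$ and $y'=b$. If the old Jacobian is $LU$, then the new one is
\begin{equation}
\label{block}
\left[\begin{array}{cc}I_2&0\\ {*}&L\end{array}\right]
\left[\begin{array}{cc}I_2&-D(a,b)\\0&U\end{array}\right].
\end{equation}

We organize the steps as follows. Each component is stored as a sum of terms $\pm wf$, where $w$ is a monomial of degree at most $2$ and $f$ is a single leaf or a subformula of $\tilde\bG$. A term is finished if $f$ is a leaf, and it then has degree at most $3$. Consider an unfinished term. If $\deg w=2$, apply the step with $a=w$ and $b=f$. Up to sign, the unfinished terms that result are $yf$ and $f$. So we may assume that $\deg w\leq1$. If $f=f_1+f_2$, split the term in two. If $f=f_1f_2$, apply the step with $a=wf_1$ and $b=f_2$. Apart from finished terms, this produces $yf_2$, $y'wf_1$, $wf_1$, and $f_2$.

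Thus at most three steps replace a term by at most eight unfinished terms of smaller depth. Since the initial depth is logarithmic, polynomially many steps produce a mapping $\bC$ of degree at most $3$. Every polynomial $a$ or $b$ used has polynomially bounded degree. Its coefficient sum is at most a moderate number $K_0\geq2$.

Give $v_j$ the weight $p+1-j$. Let $\wdeg$ denote formal weighted degree, which is $0$ on constants, adds under products, and takes the maximum under sums. In each step, give $y$ the weight $1+\wdeg a$ and $y'$ the weight $1+\wdeg b$. A step raises the largest weighted degree of a term by at most $2$. So the resulting weights $\omega_i$ are polynomially bounded.

Let $\bz^*$ extend the zero from Lemma \ref{poly}(a). Induction over the steps gives $|z_i^*|\leq K_0^{\omega_i}$, which proves (a).

The factorization in (b) and the bound on $L_{ii}$ follow from Lemma \ref{poly}(b) and (\ref{block}). For the last $p$ rows, (\ref{weights}) follows from Lemma \ref{poly}(b), because $\omega_i-\omega_j-1\geq0$ there. By (\ref{block}), any other row $i$ of $U$ is the gradient of $z_i-a$, where $a$ is one of the two factors used in a step and $\wdeg a=\omega_i-1$. On the given box,
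$$
|\partial a/\partial z_j|\leq K_0(\deg a)\,\Lambda^{\omega_i-1-\omega_j},
$$
which proves (\ref{weights}).
\ep

\section{Hardness results}
\label{hard}
\setcounter{equation}{0}

It remains to pass from leading principal minors to all minors, and to make the mapping homogeneous. We give the variables and the equations widely separated scales, an idea that also underlies the stabilization theorem of Fisher and Fuller \cite{FF58}. We then mix them with a Vandermonde matrix. After this, every minor of order $k$ is governed by the leading principal minor of order $k$.

\begin{theorem}
\label{main}
Let $m\geq4$. From an instance of SVL one can compute in polynomial time a rational tensor $\cA\in\bR^{[m,n]}$ and a rational $\eps>0$ such that: \\
(a) every entry of $\cA$ is within $2^{-n}$ of $1$; \\
(b) at every nonzero $\bx\in\bR^n_+$, all minors of the Jacobian of $\cA\bx^{m-1}$ are positive; \\
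(c) $\cA$ is strong strictly semi-positive; \\
(d) the solution $\bx^*$ of TCP($\cA,-\be$) is positive and satisfies $\be^T\bx^*=1$; \\
(e) $\sigma_T$ can be computed in polynomial time from any rational $\eps$-solution of TCP($\cA,-\be$).
\end{theorem}
\bp
Take $\bC$, $\omega_i$, $\bz^*$, and $K$ from Lemma \ref{reduce}. Let $n=N+1$, and index the coordinates of $\bR^n$ by $0,\ldots,N$. We write $M[\alpha,\alpha']$ for the submatrix of $M$ with rows $\alpha$ and columns $\alpha'$.

\medskip\noindent
{\bf Step 1.} (The tensor) Define an $n\times n$ matrix $W$ by
$$
W_{i0}=1,\qquad W_{ik}=(i/N)^k-\frac1n\sum_{j=0}^N(j/N)^k\quad(k\geq1).
$$
Then $|W_{ik}|\leq1$. With $\be_0=(1,0,\ldots,0)^T$, we have $W\be_0=\be$ and $W^T\be=n\be_0$. Column operations and the Vandermonde formula give
\begin{equation}
\label{vander}
\det W[\alpha,\{0,\ldots,k-1\}]\geq\lambda:=N^{-N^2}\qquad\mbox{whenever }|\alpha|=k .
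\end{equation}
In particular, the entries of $W^{-1}$ are moderate.

We will first choose a large moderate integer $\Lambda$, and then a small $\eta>0$ such that $1/\eta$ is a moderate integer. Put
$$
\Omega=\diag(\Lambda^{\omega_1},\ldots,\Lambda^{\omega_N}),\qquad E=\diag(1,\eta,\ldots,\eta^N).
$$
For $s\in\bR$ and $\by\in\bR^N$ define
\begin{equation}
\label{F}
\bH(s,\by)=s^{m-1}\left[\begin{array}{c}1\\ \bC(\Omega\by/s)\end{array}\right],\qquad
\bF(\bx)=WE\,\bH(W^T\bx).
\end{equation}
Since $\deg\bC\leq3\leq m-1$, these are homogeneous polynomial mappings of degree $m-1$. Let $\cA$ be the tensor, symmetric in its last $m-1$ indices, with $\cA\bx^{m-1}=\bF(\bx)$. Its entries can be computed in polynomial time, because $m$ is fixed. We have
$$
F_i(\bx)=(\be^T\bx)^{m-1}+\sum_{k=1}^NW_{ik}\,\eta^kH_k(W^T\bx).
$$
The first term corresponds to the tensor of all ones. The polynomials $H_k(W^T\bx)$ have moderate coefficients that do not depend on $\eta$. So (a) holds when $\eta$ is small.

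Let
$$
\bx^*=W^{-T}\left[\begin{array}{c}1\\ \Omega^{-1}\bz^*\end{array}\right]
=\frac{\be}{n}+W^{-T}\left[\begin{array}{c}0\\ \Omega^{-1}\bz^*\end{array}\right].
$$
Then $\be^T\bx^*=1$ and $\bF(\bx^*)=WE\be_0=\be$. Since $\|\Omega^{-1}\bz^*\|\leq K/\Lambda$, a large $\Lambda$ gives $\bx^*\geq\be/(2n)$. Thus (d) will follow from (c) and Theorem \ref{known}(a).

\medskip\noindent
{\bf Step 2.} (The minors) Let $\bx\geq\bzero$ with $\be^T\bx=1$. Then $W^T\bx=(1,\by)$ with $\|\by\|\leq1$, so (\ref{weights}) holds at $\Omega\by$. The Jacobian of $\by\mapsto\bC(\Omega\by)$ is $(L\Omega)(\Omega^{-1}U\Omega)$. The off-diagonal entries of $\Omega^{-1}U\Omega$ are at most $K/\Lambda$ in absolute value. Therefore
$$
D\bH(1,\by)=\left[\begin{array}{cc}m-1&0\\ {*}&L\Omega\end{array}\right]
\left[\begin{array}{cc}1&0\\0&\Omega^{-1}U\Omega\end{array}\right]=L_1\Delta U_1 .
$$
Here $L_1$ is unit lower triangular, $\Delta$ is diagonal with $\Delta_{ii}\geq1/K$, and $U_1$ is unit upper triangular and entrywise within $K/\Lambda$ of $I$.

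Fix $\Lambda$ so large that, in addition to the requirement of Step 1, every minor of $Y=WU_1^T$ is within $\lambda/2$ of the corresponding minor of $W$. A moderate $\Lambda$ does this for all $\bx$ under consideration.

With $\Lambda$ fixed, the entries of $D\bH(1,\by)$ and $U_1^{-1}$ are moderate, and so are those of $L_1\Delta$. Hence there is a moderate $K_1\geq1$, independent of $\bx$ and $\eta$, with
$$
1/K_1\leq\Delta_{ii}\leq K_1,\qquad |(L_1)_{ij}|\leq K_1 .
$$
The matrix $EL_1E^{-1}$ is entrywise within $K_1\eta$ of $I$. For small $\eta$, every minor of $X=WEL_1E^{-1}$ is therefore also within $\lambda/2$ of the corresponding minor of $W$.

Now $D\bF(\bx)=X(E\Delta)Y^T$. For $|\alpha|=|\alpha'|=k$, the Cauchy--Binet formula gives
$$
\det D\bF(\bx)[\alpha,\alpha']=\sum_{|\kappa|=k}\det X[\alpha,\kappa]\,\det Y[\alpha',\kappa]\prod_{i\in\kappa}\eta^i\Delta_{ii}.
$$
By (\ref{vander}), the term with $\kappa=\{0,\ldots,k-1\}$ is at least $\frac14\lambda^2K_1^{-n}\eta^{k(k-1)/2}$. There are fewer than $2^n$ other terms. Each has absolute value at most $4(n!)^2K_1^n\eta^{1+k(k-1)/2}$. So we can fix $\eta$, with $1/\eta$ moderate, such that every minor of $D\bF(\bx)$ is at least $\frac18\lambda^2K_1^{-n}\eta^{n^2}$. By homogeneity, this proves (b).

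The entries of $D\bF$ on the simplex are moderate, and so are the reciprocals of its minors. Using homogeneity again, we obtain $\mu\in(0,1]$, with $1/\mu$ a moderate integer, such that
\begin{equation}
\label{robust}
\begin{array}{c}
\mbox{every matrix entrywise within $\mu$ of $D\bF(\bx)$ is a $P$ matrix}\\
\mbox{whenever $\bx\geq\bzero$ and $\be^T\bx\geq1/(2n)$.}
\end{array}
\end{equation}

\medskip\noindent
{\bf Step 3.} (The $P$ property) Let $\bx\neq\by$ be points of $\bR^n_+$. We need an index $i$ with $(x_i-y_i)(F_i(\bx)-F_i(\by))>0$. If $\min(\bx,\by)\neq\bzero$, then the rectangle $\{\bz:\bz\geq\min(\bx,\by)\}$ avoids the origin, and Theorem \ref{known}(b) provides such an index. If one of the two points is $\bzero$, then (a) provides one.

In the remaining case, $\bx$ and $\by$ have disjoint nonempty supports. Let $\alpha$ be the union of the supports, and let $\Sigma=\diag(\sign(x_i-y_i))_{i\in\alpha}$. Suppose that $\Sigma(\bF(\bx)-\bF(\by))_\alpha\leq\bzero$. The matrix $M=\Sigma\,D\bF(\bx)[\alpha,\alpha]\,\Sigma$ is a $P$ matrix, so $M\bg>\bzero$ for some $\bg>\bzero$ (see \cite[Section 3.3]{CPS09}). Define $\bx'$ by $\bx'_\alpha=\bx_\alpha-t\Sigma\bg$, with zeros outside $\alpha$. For small $t>0$, the vector $\bx'$ is positive on $\alpha$, the signs of $\bx'-\by$ agree with those of $\bx-\by$, and $\Sigma(\bF(\bx')-\bF(\by))_\alpha<\bzero$. Since $\min(\bx',\by)\neq\bzero$, this contradicts the first case. Hence (c) holds, and so does (d).

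\medskip\noindent
{\bf Step 4.} (Decoding) Let $\omega=\max_i\omega_i$ and $\eps=\mu/(10n\Lambda^\omega)$. Let $\bx$ be an $\eps$-solution of TCP($\cA,-\be$). We claim that
\begin{equation}
\label{error}
\|\bx-\bx^*\|\leq\eps/\mu .
\end{equation}
If $\be^T\bx<1/2$, then (a) gives $F_i(\bx)\leq2\cdot2^{-3}$, which is impossible for an $\eps$-solution. So some coordinate of $\bx$ is at least $1/(2n)$. Since $\bx^*\geq\be/(2n)$, statement (\ref{robust}) applies throughout the rectangle $\{\bz:\bz\geq\min(\bx,\bx^*)\}$.

Assume that $\bx\neq\bx^*$. Let $\bu=\sign(\bx-\bx^*)$, and choose $j$ with $|x_j-x_j^*|=\|\bx-\bx^*\|$. By (\ref{robust}) and Theorem \ref{known}(b), the mapping $\bz\mapsto\bF(\bz)-\mu u_jz_j\bu$ is a $P$ function on this rectangle. So there is an $i$ with $u_i\neq0$ and
$$
u_i(F_i(\bx)-1)>\mu\|\bx-\bx^*\| .
$$
If $u_i=-1$, then $F_i(\bx)-1<0\leq x_i$. If $u_i=1$, then $x_i>x_i^*>\eps$. In both cases $\min(x_i,F_i(\bx)-1)$ must equal $F_i(\bx)-1$. Hence $|F_i(\bx)-1|\leq\eps$, and (\ref{error}) follows.

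By (\ref{error}), the numbers $\Lambda^{\omega_k}(W^T\bx)_k$, $1\leq k\leq N$, are within $1/10$ of $z_k^*$. The last $p$ of them are therefore within $1/5$ of the Boolean vector $\bv^*$. Rounding recovers $\bv^*$, whose output register is $\sigma_T$. This proves (e).
\ep

Part (a) implies $\beta(\cA)\geq1/2$, so Theorem \ref{main} produces valid instances of SSP-TCP$_m$. Together with Theorem \ref{member}, this gives our main result.

\begin{theorem}
\label{complete}
For every fixed $m\geq4$, SSP-TCP$_m$ is polynomial-time equivalent to SVL, and hence is PromiseUEOPL-complete. It remains complete when $\bq=-\be$ and the instance has properties (a)--(d) of Theorem \ref{main}.
\end{theorem}

In particular, SSP-TCP$_m$ reduces to SSP-TCP$_4$ for every $m$. By the membership results of \cite{FGMS20}, so does finding the sink of a unique sink orientation given by a circuit. Also, any $\bx\geq\bzero$ with $\|\cA\bx^{m-1}-\be\|\leq\eps$ is an $\eps$-solution. So the hardness applies to the multilinear system $\cA\bx^{m-1}=\be$, $\bx\geq\bzero$, as well.

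Bitansky, Paneth, and Rosen \cite{BPR15} proved that SVL has no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and subexponentially secure injective one-way functions exist. This gives the following conditional lower bound.

\begin{corollary}
Under these two assumptions, there is no polynomial-time algorithm for SSP-TCP$_m$ for any $m\geq4$.
\end{corollary}

The residual $\eps$ in Theorem \ref{main} is exponentially small. When error is measured by the distance to the solution, constant accuracy is already hard.

\begin{corollary}
Let $m\geq4$. Given a strong strictly semi-positive tensor $\cA$ of order $m$ and a vector $\bq$ such that the solution of TCP($\cA,\bq$) lies in the unit cube, it is PromiseUEOPL-hard to find a point within distance $1/3$ of the solution.
\end{corollary}
\bp
Start with the instance in Theorem \ref{main}. For each coordinate $z_k$ that belongs to the output register, add a variable $y_k$ and the component
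$$
y_k^{m-1}-\Lambda^{\omega_k}(W^T\bx)_k\,(\be^T\bx)^{m-2},
$$
with corresponding entry $1/2$ in $\bq$. The enlarged mapping is a $P$ function on the orthant. Indeed, if two points differ in $\bx$, then a component of $\bF$ provides the required index. Otherwise a new component does.

At the solution, $\bx=\bx^*$ and $y_k^{m-1}=\max(0,z_k^*-\frac12)$. If the corresponding bit of $\sigma_T$ is $0$, then $y_k=0$. If it is $1$, then $2/3<0.4^{1/3}\leq y_k\leq1$. Any point within $1/3$ of the solution therefore determines $\sigma_T$.
\ep

\section{Concluding Remarks}
\label{remarks}

For strong strictly semi-positive tensors, continuation turns the TCP into the task of following one verifiable path. We have shown that from order four on the converse also holds: every such task is a TCP of this kind. Positive entries, a totally positive Jacobian, and a nondegenerate solution do not make the problem easier. Our instances are very badly conditioned, so the result does not conflict with the good numerical behavior reported in \cite{Han19}. It shows that a polynomial bound on the work needs further hypotheses, unless all of PromiseUEOPL is tractable.

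Our hardness proof does not cover $m=2$ or $m=3$. The step in Lemma \ref{reduce} cannot go below degree three, since splitting a cubic term into a linear and a quadratic factor creates another cubic term. It would be interesting to know whether third-order tensors are already as hard as fourth-order ones. The same question arises for the strong $P$ tensors of \cite{BHW16}, for which the $P$ property is required on all of $\bR^n$.

\end{document}
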